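# A Weyl Law for the Minimax Risk of Detecting Correlated Databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two Gaussian databases, each with $n$ users and $d$ features, are either independent or $\rho$-correlated after an unknown permutation of the rows. For fixed $d$, the minimax risk $\mathsf R^\star$ of deciding between the two is known to vanish exactly when $\varepsilon=1-\rho^2\to0$. We determine how fast it vanishes, including the leading constant of $\log(1/\mathsf R^\star)$, for every fixed $d\ge1$ and at all noise levels except $\varepsilon\asymp n^{-2/d}$. When the permutation cannot be recovered, the answer is a phase-space integral, as in Weyl's law. It changes form at $\varepsilon\asymp1/\log n$, with explicit polylogarithm constants on both sides. A linear-time test comes arbitrarily close to this exponent. Every test based on normalized rows, including the count test of Elimelech and Huleihel, attains only a vanishing fraction of it.

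## 1 Introduction

Removing the names from two tables does not remove the dependence between them. If the tables describe the same people, their empirical distributions fluctuate together. This can be noticed even when almost no individual can be matched. In record linkage and privacy auditing, one wants to know how strong such evidence can be.

The *recovery* of a hidden matching between two databases was studied in [CMK18, DCK19]. Consider Gaussian databases with $n$ rows, a fixed number $d$ of features and correlation $\rho$, and write $\varepsilon=1-\rho^2$. The threshold for matching almost all rows is then $\varepsilon\asymp n^{-2/d}$ [KNW22, WWXY22].

For the *detection* problem, [KN22] showed that a test based on the column sums has risk at most $2e^{-d\rho^2/60}$. Elimelech and Huleihel [EH23] proved that the resulting threshold $\rho^2\asymp1/d$ is optimal as $d\to\infty$. For fixed $d\ge2$, they counted nearly parallel pairs of normalized rows and obtained vanishing risk when $\varepsilon=o(n^{-2/(d-1)})$. The case $d=1$ was taken up in [EH24]. Jiao, Wu and Xu [JWX25] then proved that, for each fixed $d$, the risk can vanish if and only if $\varepsilon\to0$. The threshold is therefore settled, but the risk beyond it is not. We ask: *what is the smallest error probability that any test can achieve in fixed dimension?*

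A natural guess comes from letting $n\to\infty$ first. The empirical Hermite coefficients of the two databases become independent Gaussian pairs with correlations $\rho^{|\alpha|}$, for $\alpha\in\mathbb N^d\setminus\{0\}$. Their Chernoff information is asymptotic to $\mathsf C(d+1)\varepsilon^{-d}$, where
$$\mathsf C(p)\triangleq\frac12\max_{0\le a\le1}\big[a\,\zeta(p)-\mathrm{Li}_p(a^2)\big].$$
We show that this guess is correct exactly when $\varepsilon\log n\to\infty$. The relevant Hermite functions extend to radius about $\varepsilon^{-1/2}$. The data, however, are dense at the scale of the noise only up to radius $\sqrt{2\Lambda}$, where
$$\Lambda\triangleq\log(n\varepsilon^{d/2}).$$
The true exponent counts only the part of phase space that lies over this ball. Table 1 gives the outcome.

| Regime ($d$ fixed, $\varepsilon\to0$) | $\log(1/\mathsf R^\star)$, up to a factor $1+o(1)$ | $d=1$ |
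|---|---|---|
| $\varepsilon\gg1/\log n$ | $\mathsf C(d+1)\,\varepsilon^{-d}$ | $\approx0.296/\varepsilon$ |
| $\varepsilon\asymp1/\log n$ | $\max_aW(a)$, with $W$ as in (2) | |
| $n^{-2/d}\ll\varepsilon\ll1/\log n$ | $\dfrac{\mathsf C(d/2+1)}{\Gamma(d/2+1)}\Big(\dfrac{\Lambda}{2\varepsilon}\Big)^{d/2}$ | $\approx0.490\sqrt{\Lambda/\varepsilon}$ |
| $\varepsilon\ll n^{-2/d}$ | $n\lvert\Lambda\rvert$ | $n\lvert\Lambda\rvert$ |

**Table 1.** The optimal risk exponent in fixed dimension.

The closest earlier works are [BH05, JWX25]. They compute the second moment of the likelihood ratio, and [JWX25] also finds the limiting power for a fixed pair distribution, using quadratic tests in the leading singular functions. We use both ideas inside small cubes. Applied to the whole sample, the second moment gives $\log(1/\mathsf R^\star)\le(\zeta(d+1)+o(1))\varepsilon^{-d}$. This misses the constant in the first row of the table and the order in the third.

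Finite-sample bounds for count tests appear in [Tam22], and general feature distributions are treated in [PH24]. In one dimension, exponents of order $\varepsilon^{-1/2}$ arise for tests that compare empirical distributions [DMWX21, GWX26]. Cutting space into cubes in two ways follows the classical Dirichlet–Neumann proof of Weyl's law [CH53]. Our main new step is Proposition 1, which separates the cubes at a cost that does not depend on how many users they contain.

**Notation.** We write $g_t$ for the density of $\mathcal N(0,tI)$, $F_d$ for the distribution function of $\chi^2_d$, and $\mathrm{Li}_p(x)=\sum_{j\ge1}x^j/j^p$. The positive constants $c,C$ depend only on $d$. Limits refer to a sequence of parameters $(n,\rho)$, and $o(\cdot)$ terms may depend on auxiliary parameters that are held fixed.

## 2 Problem Formulation and Main Results

**Probabilistic Model.** We observe $\mathsf X=(X_1,\dots,X_n)$ and $\mathsf Y=(Y_1,\dots,Y_n)$. Under $\mathcal H_0$, all $2n$ rows are independent $\mathcal N(0,I_d)$ vectors. Under $\mathcal H_1$, for some $\sigma\in\mathbb S_n$, the pairs $(X_i,Y_{\sigma_i})$ are i.i.d. and jointly Gaussian, with the same marginals and cross-covariance $\rho I_d$. After a change of sign we may assume $0<\rho<1$.

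**Learning Problem.** A test $\phi$ has risk
$$\mathsf R(\phi)=\mathbb P_0[\phi=1]+\max_\sigma\mathbb P_{1|\sigma}[\phi=0],$$
and $\mathsf R^\star=\inf_\phi\mathsf R(\phi)$. Let $\mathbb P_1$ be the average of $\mathbb P_{1|\sigma}$ over $\sigma$, and let $L=d\mathbb P_1/d\mathbb P_0$. Since $L$ does not depend on the order of the rows,
$$\mathsf R^\star=\mathbb E_0\min(1,L)\le H_a\triangleq\mathbb E_0[L^{1-a}],\qquad 0<a<1 .$$
For a single scalar pair with correlation $\lambda$, a Gaussian integral shows that $-\log H_a$ equals
$$\psi_a(\lambda)\triangleq\tfrac12\log(1-a^2\lambda^2)-\tfrac a2\log(1-\lambda^2)=\sum_{j\ge1}\gamma_j(a)\lambda^{2j},\qquad\gamma_j(a)\triangleq\frac{a-a^{2j}}{2j}.\tag{1}$$

**Main Results.** Throughout, $d\ge1$ is fixed. Define
$$W(a)\triangleq\sum_{j\ge1}\gamma_j(a)\,\frac{F_d(j\varepsilon\Lambda)}{(j\varepsilon)^d}.\tag{2}$$
We start with the upper bound.

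**Theorem 1.** *Suppose that $\varepsilon\to0$ and $\Lambda\to\infty$, and fix $a\in(0,1)$. Then $H_a\le e^{-(1-o(1))W(a)}$. Moreover, for every $\eta>0$ there is a randomized test whose risk is eventually at most $e^{-(1-\eta)W(a)}$. After a data-independent precomputation, it uses $O(n)$ operations.*

Our main result is that this exponent cannot be improved.

**Theorem 2 (Exact exponent).** *Under the same assumptions, $H_a\ge e^{-(1+o(1))W(a)}$, and*
$$\log\frac1{\mathsf R^\star}=(1+o(1))\max_{0\le a\le1}W(a).$$

The first and third rows of Table 1 follow by dominated convergence. Indeed, $F_d(x)\to1$ as $x\to\infty$, while $F_d(x)\le(x/2)^{d/2}/\Gamma(d/2+1)$ with asymptotic equality as $x\to0$. Also, $\varepsilon\Lambda=\varepsilon\log n+o(1)$.

**Remark 1 (The two types of error).** The proof gives the whole trade-off. For each $a\in(0,1)$, the test $\mathbf 1\{\log L>W'(a)\}$ attains the Type-I exponent $W(a)+(1-a)W'(a)$ and the Type-II exponent $W(a)-aW'(a)$, up to factors $1+o(1)$. No test improves on both at leading order.

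Past the recovery threshold the answer is much simpler.

**Theorem 3.** *If $\Lambda\to-\infty$, then $\log(1/\mathsf R^\star)=(1+o(1))\,n|\Lambda|$.*

The last result limits every refinement of the two tests considered in [EH23].

**Theorem 4 (Sums and normalized rows).** *Let $\varepsilon\le1/2$ and $n\ge1$. A test that depends only on the column sums has risk at least $\varepsilon^d/2$. A test that depends only on the vectors $X_i/|X_i|$ and $Y_j/|Y_j|$ has risk at least $\exp\big(-C\varepsilon^{-(d-1)/2}\log(1/\varepsilon)\big)$.*

In the setting of Theorem 2, such tests therefore reach at most a fraction $O(\sqrt\varepsilon\log(1/\varepsilon))$ of the optimal exponent.

## 3 Upper Bounds

We first fix the coordinates used for Theorems 1 and 2. Divide all entries by $\sqrt{1-\rho}$ and put $h=(1-\rho)/\rho\sim\varepsilon/2$. A matched pair is then
$$X=U+Z,\qquad Y=U+Z',$$
where $U\sim\mathcal N(0,I/h)$ and $Z,Z'\sim\mathcal N(0,I)$ are independent. Let $f$, $p_X$ and $p_{XY}$ be the densities of $U$, $X$ and $(X,Y)$. Then
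$$nf(u)=e^{\Lambda-h|u|^2/2+O(1)},\qquad p_X\ge cf.\tag{3}$$
If $z$ varies so that $hz\to\theta$, then $f(z+u)/f(z)\to e^{-\theta\cdot u}$. Integrating over $u$ gives, locally uniformly in $x$ and $y$,
$$\frac{p_{XY}(z+x,z+y)}{\sqrt{p_X(z+x)\,p_X(z+y)}}\longrightarrow e^{-|\theta|^2/4}g_2(x-y).\tag{4}$$

Set $r=\sqrt{2\Lambda/h}$ and $V=\min(r,1/h)^d$. Then $V\to\infty$ and $V\le Cn\Lambda^{d/2}e^{-\Lambda}=o(n)$. Define the Weyl density
$$w(\theta)=\int\psi_a\big(e^{-|\theta|^2/4-|\xi|^2}\big)\frac{d\xi}{(2\pi)^d}=\sum_{j\ge1}\gamma_j(a)(8\pi j)^{-d/2}e^{-j|\theta|^2/2}.$$
Integrating term by term,
$$\int_{|u|\le r}w(hu)\,du=\sum_{j\ge1}\gamma_j(a)\frac{F_d(2jh\Lambda)}{(2jh)^d}=(1+o(1))W(a).\tag{5}$$

It suffices to argue along subsequences, so we assume that $hr\to\kappa\in[0,\infty]$. Then, uniformly in $a\in[0,1]$,
$$W(a)/V\to\omega(a)=\sum_j\gamma_j(a)\,\omega_j,\qquad 0<\omega_j\le Cj^{-d/2}.$$
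The function $\omega$ is continuous on $[0,1]$ and vanishes at both endpoints. It is smooth and strictly concave in between.

Let $G_B$ be the operator with kernel $g_2(x-y)$ on $L^2([-B/2,B/2]^d)$. It has eigenvalues $1\ge s_0\ge s_1\ge\dots>0$ and bounded orthonormal eigenfunctions $e_i$. The following fact is classical; see [Kac54].

**Lemma 1.** *For each $j\ge1$ we have $\operatorname{Tr}G_B^j\le B^d(4\pi j)^{-d/2}$, with equality for $j=1$. The ratio of the two sides tends to $1$ as $B\to\infty$.*

*Proof.* Write the trace as an integral over closed paths. The ratio is the probability that a $j$-step Gaussian bridge, started at a uniform point of the cube, stays in the cube. ∎

We also use two standard inequalities.

- **Finner's inequality** [Fin92]. Suppose that nonnegative variables $\Phi_Q$ are functions of independent random elements, and that each element enters at most two of them. Then $\mathbb E\prod_Q\Phi_Q\le\prod_Q\|\Phi_Q\|_2$.
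- **Hypercontractivity** [Nel73]. Suppose that $\xi,\xi''$ are jointly Gaussian and that their squared canonical correlations are at most $p-1$. Then $\|\mathbb E[\Phi(\xi)\mid\xi'']\|_2\le\|\Phi(\xi)\|_p$.

*Proof of Theorem 1.* Fix $\delta\in(0,1/2)$.

**Step 1: Poissonization.** Delete each of the $2n$ rows independently with probability $\delta$, and forget the order of the survivors. Let $\mu=(1-\delta)np_X$. Under $\tilde{\mathbb P}_0$, let the two databases be independent Poisson processes of intensity $\mu$. Under $\tilde{\mathbb P}_1$, let them be formed from three independent Poisson processes: pairs with intensity $(1-\delta)^2np_{XY}$, and lone $X$-rows and lone $Y$-rows, each with intensity $\delta\mu$.

By Stirling's formula,
$$\frac{\mathrm{Bin}_{n,q}(m)}{\mathrm{Poi}_{nq}(m)}=\frac{\mathrm{Poi}_{n(1-q)}(n-m)}{\mathrm{Poi}_n(n)}\le\frac C{\sqrt{1-q}}.$$
Under $\mathcal H_0$, apply this to each database with $1-q=\delta$. Under $\mathcal H_1$, apply it to the pairs with at least one survivor, with $1-q=\delta^2$. The law of the thinned data under $\mathcal H_i$ is thus at most $(C/\delta)\tilde{\mathbb P}_i$.

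Let $S$ be any statistic of the thinned data. Data processing and Hölder's inequality bound $H_a$, and Markov's inequality bounds the risk. They give
$$\max\big(H_a,\mathsf R(\mathbf 1\{S>0\})\big)\le\frac C\delta\max\big(\tilde{\mathbb E}_0e^{(1-a)S},\ \tilde{\mathbb E}_1e^{-aS}\big).\tag{6}$$

**Step 2: The statistic.** Define $p>1$ by $1-ap=(1-\delta)(1-a)$. Since $(1-x^N)/(1-x)$ increases with $x$, we have $\gamma_j(ap)/p\ge(1-\delta)\gamma_j(a)$ for all $j$. Choose $D$ so that
$$\mathbb P\big(\sqrt2|Z|\ge2D-1/\delta-1\big)\le(p-1)\delta .$$

Fix $B$ and $k$. Tile $\mathbb R^d$ by cubes of side $B+2D$, and take in each tile the concentric cube $Q$ of side $B$. Keep those $Q$ whose center $z$ satisfies
$$|z|\le r_\delta\triangleq\min\big((1-\delta)r,\ 1/(\delta h)\big).$$
There are at most $CV/(\delta B)^d$ of them. By (3), $\mu\to\infty$ uniformly on their union.

Let $\xi_Q\in\mathbb R^{2k}$ consist of the centered versions of
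$$\sum_{X\in Q}\frac{e_i(X-z)}{\sqrt{\mu(X)}}\quad\text{and}\quad\sum_{Y\in Q}\frac{e_i(Y-z)}{\sqrt{\mu(Y)}},\qquad0\le i<k,$$
where the sums run over surviving rows. Under $\tilde{\mathbb P}_0$ its covariance is $I$. If $hz\to\theta$, then by (4) its covariance under $\tilde{\mathbb P}_1$ tends to the covariance $\Sigma_\theta$ of $k$ independent standard pairs with correlations $(1-\delta)e^{-|\theta|^2/4}s_i$. Note that $\Sigma_\theta\succeq\delta I$.

Let $T_\theta$ be the log-likelihood ratio of $\mathcal N(0,\Sigma_\theta)$ to $\mathcal N(0,I)$, clipped to $[-M,M]$. Put
$$T_Q=T_{hz}(\xi_Q),\qquad S=\sum_QT_Q,\qquad\Psi(\theta)=(1-\delta)\sum_{i<k}\psi_a\big((1-\delta)e^{-|\theta|^2/4}s_i\big).$$
Computing $S$ takes $O(n)$ operations. For a large constant $M$ and all $\theta$,
$$\mathbb E_{\mathcal N(0,I)}e^{(1-a)T_\theta}\le2e^{-\Psi(\theta)},\qquad\|e^{-aT_\theta}\|_{L^p(\mathcal N(0,\Sigma_\theta))}\le2e^{-\Psi(\theta)}.\tag{7}$$
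Indeed, without clipping both left-hand sides are at most $e^{-\Psi(\theta)}$, by (1) and the choice of $p$. Clipping adds at most $e^{-(1-a)M}$ and $e^{-aM}$ respectively, and $\Psi$ is bounded.

**Step 3: Decoupling the cubes.** Under $\tilde{\mathbb P}_1$, call a pair *crossing* if its rows lie in two different kept cubes. Write $\xi_Q=\xi_Q'+\xi_Q''$, where $\xi_Q''$ is the centered contribution of the crossing pairs. The vectors $\xi'_Q$ are independent of each other and of the crossing pairs.

The partner of a row $x\in Q$ has law $\mathcal N(\rho x,(1+\rho)I)$, and eventually $|x-\rho x|\le1/\delta+1$. So the row belongs to a crossing pair with probability at most $(p-1)\delta$. A crossing pair has at most one row in $Q$. Hence $\operatorname{Cov}\xi''_Q\preceq(p-1)\delta I$.

We claim that eventually, for all kept cubes,
$$\tilde{\mathbb E}_0e^{(1-a)T_Q}\le3e^{-\Psi(hz)},\qquad\big\|\tilde{\mathbb E}_1[e^{-aT_Q}\mid\xi_Q'']\big\|_2\le3e^{-\Psi(hz)}.\tag{8}$$
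If not, take a sequence of violating cubes along which $hz$ and all the covariances converge. Our vectors are compensated Poisson integrals whose integrands tend to zero uniformly. Thus $\xi_Q$ is asymptotically $\mathcal N(0,I)$ under $\tilde{\mathbb P}_0$. Under $\tilde{\mathbb P}_1$, the vectors $\xi_Q',\xi_Q''$ converge in law to independent Gaussians $\xi',\xi''$ with
$$\operatorname{Cov}\xi''\preceq(p-1)\Sigma_\theta=(p-1)\operatorname{Cov}(\xi'+\xi'').$$
The squared norm in (8) is the expectation of a bounded continuous function of $\xi_Q''$ and two independent copies of $\xi_Q'$. So both left-hand sides of (8) converge to their Gaussian versions. By hypercontractivity and (7), these are at most $2e^{-\Psi(\theta)}$, a contradiction.

The cubes are independent under $\tilde{\mathbb P}_0$. Under $\tilde{\mathbb P}_1$ they are independent given the crossing pairs. The crossing processes of different pairs of cubes are independent, and each affects two cubes. By Finner's inequality and (8), both expectations in (6) are at most $\prod_Q3e^{-\Psi(hz)}$.

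**Step 4: Summation.** Expand $\Psi$ by (1), and replace sums over cubes by integrals. The lower limit of $V^{-1}\sum_Q(\Psi(hz)-\log3)$ is at least
$$\sum_{j\ge1}\gamma_j(a)(1-\delta)^{2j+1}\,\frac{\sum_{i<k}s_i^{2j}}{(B+2D)^d}\;\lim\frac1V\int_{|u|\le r_\delta}e^{-j|hu|^2/2}du\;-\;\frac C{(\delta B)^d}.$$
Let $k\to\infty$, then $B\to\infty$, and then $\delta\to0$. By Lemma 1, (5) and Fatou's lemma, the lower limit of this expression is at least $\omega(a)$. Together with (6), this proves both assertions. ∎

*Proof of the upper bound on $\mathsf R^\star$ in Theorem 3.* Let $\ell$ be the likelihood ratio of one pair, so that $L=\frac1{n!}\sum_\sigma\prod_i\ell(X_i,Y_{\sigma_i})$. Subadditivity of $x^{1-a}$ gives
$$H_a\le(n!)^ae^{-nd\psi_a(\rho)}\le e^{-an|\Lambda|}(1-a^2)^{-nd/2}.$$
Since $|\Lambda|\to\infty$ and $a<1$ is arbitrary, $\mathsf R^\star\le e^{-(1-o(1))n|\Lambda|}$. ∎

## 4 Lower Bounds

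We make the problem local by revealing, for each row, the cell of space that contains its hidden variable $U$. This alone reveals too much. Under $\mathcal H_1$ the two databases then have exactly equal counts in every cell, which costs a multiple of $\log\nu$ in the exponent for a cell with $\nu$ users. Proposition 1 removes this cost.

Fix a large integer $B$, and let $K=\log B$ and $J=\lceil K/(hB)\rceil$. If $\kappa<\infty$, we require $K>\kappa+1$. Partition $\mathbb R$ into the intervals $[iB,(i+1)B)$ with $-J\le i<J$, and two half-lines. A *cell* $Q_v$ is a product of $d$ of these pieces, and a bounded cell is called a *cube*. Let $q_v=\mathbb P(U\in Q_v)$, and let $P_v$ be the law of $(X,Y)$ given $U\in Q_v$. We retain the cells in
$$\mathcal V=\{v:nq_v\ge\sqrt\Lambda\}.$$

We claim that eventually all cubes of $\mathcal V$ lie in the ball $|u|\le r+\sqrt dB$, and that
$$|\mathcal V|\le CK^dV/B^d,\qquad\sum_{v\notin\mathcal V}nq_v=o(V).\tag{9}$$
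If $\kappa=\infty$, then every cell has $nq_v\ge e^{(1-o(1))\Lambda}$ by (3). So all $(2J+2)^d$ cells are retained, and the claims follow.

If $\kappa<\infty$, then $\log n=(\kappa^2+o(1))/(2h)$. An unbounded cell therefore has $nq_v\le ne^{-K^2/(2h)}\to0$ and is not retained. The location and number of the retained cubes follow from (3). Also by (3), a discarded cube that meets the ball $|u|\le r$ lies within distance $O(r\log\Lambda/\Lambda+B)$ of its boundary. Hence
$$\sum_{v\notin\mathcal V}nq_v\le\sqrt\Lambda\cdot O\Big(\frac{r^d\log\Lambda}\Lambda+r^{d-1}\Big)+n\,\mathbb P(\chi_d^2>2\Lambda)=o(r^d).$$
Here we used that $r\gg\sqrt\Lambda$ and that the last term is $O(r^d/\Lambda)$. This proves (9).

Let $\Gamma_v$ be the unit cube inside $Q_v$ at the vertex of $Q_v$ nearest the origin. The density $f$ decreases away from the origin in each coordinate, and on a half-line it does so at exponential rate at least $K$. Hence $\mathbb P(U\in\Gamma_v\mid U\in Q_v)\ge B^{-d}$, and so $P_v(X\in\Gamma_v)\ge(3B)^{-d}$.

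Consider the detection problem with $m$ users and pair law $P_v$. Let $L_{v,m}$ be its likelihood ratio. Let $\mathcal G_v$ be the event that at least a fraction $b=\frac12(3B)^{-d}$ of its $X$-rows lie in $\Gamma_v$. This event has the same probability under both hypotheses, and the probability tends to $1$ as $m\to\infty$, uniformly in $v$. Put
$$E_v=\sup_{m\ge\sqrt\Lambda/2}\Big(-\log\mathbb E_0\big[L_{v,m}^{1-a}\mathbf 1_{\mathcal G_v}\big]\Big).$$

**Proposition 1.** *We have $-\log H_a\le\sum_{v\in\mathcal V}E_v+CK^2|\mathcal V|+o(V)$.*

Before proving this, we estimate $E_v$. For a pair law with joint density $p$ and common marginal density $p_X$, let $\mathcal T$ be the operator with kernel $p(x,y)/\sqrt{p_X(x)p_X(y)}$. Denote its singular values by $1=\lambda_0\ge\lambda_1\ge\cdots$.

**Lemma 2** ([BH05]; [JWX25, Theorem 1 and Remark 1])**.** *Suppose that $\mathcal T$ is Hilbert–Schmidt. With $m$ users, the null second moment of the likelihood ratio is the coefficient of $x^m$ in $\prod_{i\ge0}(1-x\lambda_i^2)^{-1}$. In particular, it is at most $\prod_{i\ge1}(1-\lambda_i^2)^{-1}$.*

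Let $f_v$ and $p_v$ be the densities of $U$ and $X$ given $U\in Q_v$. The operator of $P_v$ factors as $\mathcal T_v=\mathcal A^*\mathcal A$, where
$$\mathcal A(u,x)=\sqrt{f_v(u)}\,g_1(x-u)/\sqrt{p_v(x)}.$$
It is a tensor product of one-dimensional operators $\mathcal T_I$, one for each side $I$ of $Q_v$.

**Lemma 3.** *Eventually, every cell satisfies $\lambda_1(\mathcal T_v)\le1-c/B^2$, and every side satisfies*
$$\operatorname{Tr}\mathcal T_I\le\int_Ig_{1+\rho}\big((1-\rho)x\big)\,dx+CK.$$

*Proof.* Work in one dimension, conditionally on $U\in I$. The laws of $U$ and $X$ are log-concave, and $\operatorname{Var}X\le B^2+1$. For bounded $\Phi$, let $F(x)=\mathbb E[\Phi(U)\mid X=x]$. Then $F'(x)=\operatorname{Cov}(\Phi(U),U\mid X=x)$. The posterior of $U$ is $1$-strongly log-concave, so its variance is at most $1$ [BL76].

A log-concave law on $\mathbb R$ has Poincaré constant at most $12$ times its variance [Bob99]. Therefore
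$$\operatorname{Var}F(X)\le12(B^2+1)\,\mathbb E\operatorname{Var}(\Phi(U)\mid X)=12(B^2+1)\big(\operatorname{Var}\Phi(U)-\operatorname{Var}F(X)\big).$$
Since $\lambda_1(\mathcal T_I)=\sup_\Phi\operatorname{Var}F(X)/\operatorname{Var}\Phi(U)$, the gap follows. It passes to tensor products.

For the trace, we have
$$\operatorname{Tr}\mathcal T_I=\iint\mathcal A^2=\int\mathbb E[g_1(x-U)\mid X=x]\,dx.$$
The points $x\notin I$ contribute at most $\int_{I^c}g_1(\operatorname{dist}(x,I))\,dx\le1$. For $x\in I$, the posterior is $\mathcal N(\rho x,\rho)$ conditioned on $I$. Without the conditioning, the integrand would be $g_{1+\rho}((1-\rho)x)$. The conditioning changes it by at most $\mathbb P(\rho x+\sqrt\rho Z\notin I)$. A finite left endpoint $l$ contributes at most
$$\int_l^\infty\mathbb P(\rho x+\sqrt\rho Z<l)\,dx=\mathbb E\big(hl-Z/\sqrt\rho\big)_+\le CK$$
to the integral of this error. A right endpoint is treated in the same way. ∎

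**Lemma 4.** *Eventually, every cube $Q_v$, with center $z_v$, satisfies $E_v\le B^dw(hz_v)+CK^2B^{d-1/4}$.*

*Proof.* By compactness and the continuity of $w$, it suffices to treat a sequence of cubes with $hz_v\to\theta$, together with sample sizes $m\to\infty$. Translate the cubes to the origin. Let $P_\theta$ be the pair law for which $U$ has density proportional to $e^{-\theta\cdot u}$ on the cube, and let $\lambda_i$ be its singular values.

The density ratio of $P_v$ to $P_\theta$ tends to $1$ uniformly. Hence the operators converge in Hilbert–Schmidt norm, and their traces converge. By Lemmas 2 and 3,
$$\limsup\mathbb E_0L_{v,m}^2\le\mathcal Z\triangleq\prod_{i\ge1}(1-\lambda_i^2)^{-1}<\infty .$$

Take the first $k$ nonconstant singular functions of $P_\theta$, normalized in $L^2$ of its marginal. Sum each over the $X$-rows and over the $Y$-rows, center, and divide by $\sqrt m$. Call the resulting vector $\xi$. By Lindeberg's theorem, $\xi$ converges to a standard Gaussian vector under the null. Under the alternative it converges to independent standard pairs with correlations $\lambda_1,\dots,\lambda_k$.

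Let $\mathcal L$ be the likelihood ratio of these two limits, and let $\mathcal L_M=\min(\mathcal L,M)$. Expanding the square gives
$$\limsup\mathbb E_0\big(L_{v,m}-\mathcal L_M(\xi)\big)^2\le\mathcal Z-2\,\mathbb E[\mathcal L\mathcal L_M]+\mathbb E[\mathcal L_M^2],$$
where the expectations on the right are standard Gaussian. Since $\mathbb E\mathcal L^2=\prod_{i=1}^k(1-\lambda_i^2)^{-1}$, the right-hand side tends to $0$ as $M\to\infty$ and then $k\to\infty$. Now use $|x^{1-a}-y^{1-a}|\le|x-y|^{1-a}$ and $\mathbb E_0[L_{v,m}^{1-a}\mathbf 1_{\mathcal G_v^c}]\le\mathbb P_0(\mathcal G_v^c)^a\to0$. We obtain
$$-\log\mathbb E_0\big[L_{v,m}^{1-a}\mathbf 1_{\mathcal G_v}\big]\longrightarrow\sum_{i\ge1}\psi_a(\lambda_i)=\sum_{j\ge1}\gamma_j(a)\sum_{i\ge1}\lambda_i^{2j}.\tag{10}$$

It remains to bound this sum. The $\lambda_i$ are also the eigenvalues of $\mathcal A\mathcal A^*$, whose kernel on the cube is
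$$e^{-\theta\cdot(u+u')/2}\int\frac{g_1(x-u)\,g_1(x-u')}{\int_{\text{cube}}e^{-\theta\cdot t}g_1(x-t)\,dt}\,dx .$$
Extending the integral in the denominator to $\mathbb R^d$ decreases this operator in the positive semidefinite order, and turns it into $e^{-|\theta|^2/4}G_B$. So $\lambda_i\ge e^{-|\theta|^2/4}s_i$ for all $i\ge0$. By Lemma 3, the two traces differ by at most $\Delta=CKB^{d-1}$. Lemma 1 then gives
$$\sum_{i\ge1}\lambda_i^{2j}\le B^d(8\pi j)^{-d/2}e^{-j|\theta|^2/2}+2j\Delta.\tag{11}$$

Let $j_0=\lceil\sqrt B\rceil$. Since $\gamma_j(a)\le1/(2j)$, the terms of (10) with $j\le j_0$ sum to at most $B^dw(\theta)+j_0\Delta$. For $j>j_0$, use (11) at $j_0$ together with the spectral gap. These terms sum to at most
$$\big(B^dj_0^{-1/2}+2j_0\Delta\big)\sum_{j>j_0}\frac{(1-c/B^2)^{j-j_0}}{j}\le CK^2B^{d-1/4}.\qquad∎$$

We now turn to the proposition. Even when the data are given, the event that all cell counts agree is very unlikely. We show that its conditional probability cancels the cost of revealing the cells.

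*Proof of Proposition 1.* Under $\mathbb P_0$, give each row $x$ of either database an independent label, equal to $v$ with probability $\pi_v(x)=\mathbb P(U\in Q_v\mid X=x)$. Under $\mathbb P_1$, label both rows of a pair by the cell that contains their $U$.

Let $\mathcal E$ be the event that the two databases have the same vector $m=(m_v)$ of label counts. Let $\mathsf M(m)=n!\prod_vq_v^{m_v}/m_v!$ be the multinomial probability of $m$. Only label-preserving permutations contribute to the likelihood ratio of the labeled data, which is therefore
$$\hat L=\frac{\mathbf 1_{\mathcal E}}{\mathsf M(m)}\prod_vL_{v,m_v}.$$
Moreover, $L=\mathbb E_0[\hat L\mid\mathsf X,\mathsf Y]$. Put $\Pi=\mathbb P_0(\mathcal E\mid\mathsf X,\mathsf Y)$. Jensen's inequality, applied conditionally on the data and on $\mathcal E$, gives
$$H_a\ge\mathbb E_0\big[\Pi^{-a}\hat L^{1-a}\big].\tag{12}$$

**Bounding $\Pi$.** Make $\mathcal V$ into a tree with root $o=[0,B)^d$. To obtain the parent $v'$ of $v\ne o$, pick a side of $Q_v$ other than $[0,B)$ and move it one step towards $[0,B)$. The parent lies in $\mathcal V$. Indeed, either all cells are retained, or $Q_v$ is a cube and $q_{v'}\ge q_v$.

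For $x\in\Gamma_v$, the posterior of $U$ is $\mathcal N(\rho x,\rho I)$, with $|x-\rho x|\le CK$. Both $Q_v$ and $Q_{v'}$ contain a unit cube within distance $C$ of $x$. Hence
$$\min\big(\pi_v(x),\pi_{v'}(x)\big)\ge\beta\triangleq e^{-CK^2}.$$
The label of an $X$-row in $\Gamma_v$ can thus be generated as follows. With probability $2\beta$ the row is *free*, and a fair coin chooses between $v$ and $v'$. Otherwise its label is drawn from the residual distribution.

Let $N_v$ be the number of $X$-rows in $\Gamma_v$, and let $N_v'$ be the number of free ones. The sets $\Gamma_v$ are disjoint, so given the data the $N_v'$ are independent $\mathrm{Bin}(N_v,2\beta)$ variables.

Condition on everything except the fair coins. Going from the leaves to the root, the event $\mathcal E$ determines how many free rows of each $\Gamma_v$ must choose $v$. Every atom of $\mathrm{Bin}(N,1/2)$ is at most $(1+N)^{-1/2}$, and $\mathbb E[(1+N_v')^{-1}\mid N_v]\le(2\beta N_v)^{-1}$. Therefore
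$$\Pi\le\prod_{v\in\mathcal V\setminus\{o\}}(2\beta N_v)^{-1/2}.\tag{13}$$

**Choosing the counts.** Let $q=\sum_{v\in\mathcal V}q_v$ and $\nu_v=nq_v/q\ge\sqrt\Lambda$. By (9), $q^n=e^{-o(V)}$. Round $(\nu_v)_{v\in\mathcal V}$ to an integer vector $\bar\nu$ with sum $n$. Let $\mathcal M$ be the set of integer vectors $m$, supported on $\mathcal V$, with sum $n$ and $|m_v-\bar\nu_v|\le\sqrt{\nu_v}$ for all $v$.

Consider a sum of independent uniform integers in $[-\sqrt{\nu_v},\sqrt{\nu_v}]$. It is symmetric and unimodal, with variance at most $n$. It therefore vanishes with probability at least $c/\sqrt n$, which gives
$$|\mathcal M|\ge cn^{-1/2}\prod_{v\in\mathcal V}\sqrt{\nu_v}.$$
For $m\in\mathcal M$, Stirling's formula gives
$$\mathsf M(m)=q^n\,\frac{\prod_v\mathrm{Poi}_{\nu_v}(m_v)}{\mathrm{Poi}_n(n)}\ge q^n\sqrt n\prod_{v\in\mathcal V}\frac c{\sqrt{\nu_v}}.$$
Since $\nu_o\le n$, we conclude that
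$$\sum_{m\in\mathcal M}\mathsf M(m)^{1+a}\ge e^{-C|\mathcal V|-o(V)}\prod_{v\ne o}\nu_v^{-a/2}.\tag{14}$$

**Cancellation.** Under $\mathbb P_0$, both count vectors equal a given $m\in\mathcal M$ with probability $\mathsf M(m)^2$. Given this, the rows with different labels form independent null samples. If all the events $\mathcal G_v$ hold, then $N_v\ge bm_v\ge b\nu_v/2$. So (12) and (13) give
$$H_a\ge\sum_{m\in\mathcal M}\mathsf M(m)^{1+a}\prod_{v\ne o}(\beta b\nu_v)^{a/2}\prod_{v\in\mathcal V}e^{-E_v}.$$
By (14), the powers of $\nu_v$ cancel. Since $\log(1/(\beta b))\le CK^2$, the proposition follows. ∎

*Proof of Theorem 2.* By Lemma 4, (5) and (9), the cubes of $\mathcal V$ contribute at most
$$W(a)+CK^{d+2}B^{-1/4}V+o(V)$$
to $\sum_vE_v$. The term $CK^2|\mathcal V|$ is absorbed in the same error.

Unbounded cells are retained only when $\kappa=\infty$, and then $V=h^{-d}$. For these cells, Hölder's inequality gives
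$$\tfrac12\le\mathbb E_0[L_{v,m}\mathbf 1_{\mathcal G_v}]\le\mathbb E_0\big[L_{v,m}^{1-a}\mathbf 1_{\mathcal G_v}\big]^{1/(1+a)}\,\mathbb E_0\big[L_{v,m}^2\big]^{a/(1+a)}.$$
By Lemma 2 and the spectral gap,
$$E_v\le\log4-\sum_{i\ge1}\log(1-\lambda_i^2)\le CK\operatorname{Tr}\mathcal T_v .$$
By Lemma 3, a half-line has trace at most $Ce^{-K^2/5}/h+CK$. The traces of all $2J+2$ pieces of the line sum to at most $(1-\rho)^{-1}+CKJ\le C/h$. So the unbounded cells contribute at most $(CKe^{-K^2/5}+o(1))V$.

Proposition 1 now gives
$$\limsup\frac{-\log H_a}V\le\omega(a)+CK^{d+2}B^{-1/4}+CKe^{-K^2/5}.$$
Letting $B\to\infty$ proves the first assertion.

Together with Theorem 1, this shows that $-V^{-1}\log H_a\to\omega(a)$ for every $a\in(0,1)$. Let $\mathbb Q_a$ be the law with density $L^{1-a}/H_a$ with respect to $\mathbb P_0$. For small $|t|$ we have $\mathbb E_{\mathbb Q_a}L^t=H_{a-t}/H_a$. Since $\omega$ is differentiable, Chernoff's bound shows that $V^{-1}\log L\to\omega'(a)$ in $\mathbb Q_a$-probability.

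For any test, one of the events $\{\phi=1\}$ and $\{\phi=0\}$ has $\mathbb Q_a$-probability at least $1/2$. Also $d\mathbb P_0=H_aL^{a-1}d\mathbb Q_a$ and $d\mathbb P_1=H_aL^ad\mathbb Q_a$. Therefore
$$\mathbb P_0[\phi=1]\ge e^{-V(\omega(a)+(1-a)\omega'(a)+o(1))}\quad\text{or}\quad\mathbb P_1[\phi=0]\ge e^{-V(\omega(a)-a\omega'(a)+o(1))}.$$
This is the converse in Remark 1, whose direct part is Markov's inequality.

Finally, take $a$ to be the maximizer of $\omega$, so that $\omega'(a)=0$. Then $\mathsf R^\star\ge e^{-V(\max\omega+o(1))}$, and $\mathsf R^\star\le H_a$ is the matching bound. ∎

*Proof of the lower bound on $\mathsf R^\star$ in Theorem 3.* By Jensen's inequality, $\mathsf R^\star=\mathbb E_1\min(1,1/L)\ge\exp(-\mathbb E_1\log_+L)$. Also
$$L\le e^n\prod_i\Big(\frac1n\sum_j\ell(X_i,Y_j)\Big).$$
We may take $\sigma$ to be the identity. For $j\neq i$, the variable $\ell(X_i,Y_j)$ has mean $1$ given $(X_i,Y_i)$. Moreover, $\log(\ell(X_i,Y_i)/n)$ equals $|\Lambda|$ plus half the difference of two $\chi_d^2$ variables. Hence
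$$\mathbb E_1\log_+L\le n+n\,\mathbb E\log\big(2+\ell(X_1,Y_1)/n\big)\le n(|\Lambda|+C).\qquad∎$$

*Proof of Theorem 4.* We return to the original scale. For any likelihood ratio $L'$, the Cauchy–Schwarz inequality gives $1\le\mathbb E_0\min(1,L')\cdot\mathbb E_0[L'\max(1,L')]$. So the corresponding risk is at least $1/(2\,\mathbb E_0L'^2)$. The column sums, divided by $\sqrt n$, form a single Gaussian pair, for which $\mathbb E_0L'^2=\varepsilon^{-d}$. This proves the first assertion.

Given $X$, the direction of $Y$ is that of $y+Z$ with $y=\rho X/\sqrt\varepsilon$. Its density at a unit vector $u$, relative to the uniform law, is
$$C\int_0^\infty t^{d-1}g_1(tu-y)\,dt\le C(1+|y|)^{d-1}.$$
Averaging over $|X|$, the likelihood ratio of one normalized pair is at most $C\varepsilon^{-(d-1)/2}$. So its singular values satisfy $\sum_i\lambda_i^2\le C\varepsilon^{-(d-1)/2}$.

The Gaussian pair has maximal correlation $\rho$, so $\lambda_i\le\rho$ for $i\ge1$. By convexity, $-\log(1-\lambda_i^2)\le2\lambda_i^2\log(1/\varepsilon)$. Lemma 2 completes the proof. ∎

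## 5 Conclusions

For every fixed $d$, we have found the exact asymptotics of $\log\mathsf R^\star$ outside the window $\varepsilon\asymp n^{-2/d}$. This fixes how far the fixed-dimension guarantees of [EH23, EH24, JWX25] can be improved. Sums and normalized rows cannot approach the optimum, while local quadratic statistics can.

Two cases are not covered. Inside the window, a cube of bounded side contains a bounded number of users on average, so the Gaussian limit of Lemma 4 no longer applies. When $d\to\infty$, our boundary estimates are no longer uniform. The leading constant in these two cases is left open here.
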